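# THE SECOND-ORDER VALUE OF EXTRA MARGINAL DATA FOR ESTIMATING A SMOOTH BIVARIATE DENSITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that $n$ observations of a pair $(X,Y)$ are supplemented by $p$ observations of $X$ alone and $q$ of $Y$ alone. We obtain a two-term expansion, with exact constants, of the minimax mean integrated squared error for the joint density. The maximum is over a Sobolev neighbourhood, of integer order $\nu\ge2$, of a fixed smooth positive density satisfying integrability conditions. The sizes $p$ and $q$ may grow at any polynomial rate, and are unrestricted if the copula density is bounded away from zero. The first term does not involve the extra data. The second is a reduction of order $n^{-(2\nu+1)/(2\nu+2)}$, proportional to
$$\frac{p}{n+p}\,E f_{Y|X}(Y\mid X)+\frac{q}{n+q}\,E f_{X|Y}(X\mid Y).$$
For given marginals, extra data are therefore least valuable under independence. The bound is attained by a corrected kernel estimator which needs only the order and radius of the Sobolev ball. We also show that, around a known normal density whose correlation tends to 1 at a suitable rate, the reduction becomes of first order.

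KEYWORDS. Copula, Deficiency, Kernel method, Lower bound, Pinsker constant, Van Trees inequality.

SHORT TITLE. The value of marginal data.

## 1. INTRODUCTION

Let $\mathcal Z$ be a random sample of $n$ pairs from a density $f$ on the plane. Let $\mathcal X$ and $\mathcal Y$ be random samples of sizes $p$ and $q$ from its two marginals, the three samples being independent. We ask by how much $\mathcal X$ and $\mathcal Y$ can reduce the error with which $f$ is estimated.

Hall and Neumeyer (2006) proposed a copula-based estimator for such data. With known marginals, and a copula density having $\nu$ bounded derivatives, they gave the mean-square rate $(n^{-1}\log n)^{\nu/(\nu+1)}$. They remarked that marginal data cannot alter first-order performance in a problem which is truly two-dimensional. This leaves open how large the benefit can be, what it depends on, and which estimator realises it.

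We answer these questions for Sobolev neighbourhoods of a fixed smooth density, under conditions (3.1) and (3.2) below. The extra data are worth an explicit multiple of $n^{(2\nu+1)/(2\nu+2)}$ additional pairs, and no estimator can extract more from them. The multiple is governed by the average heights of the two conditional densities. Taking $p=n$ secures half of the benefit available from taking $p$ much larger than $n$.

Exact first-order minimax constants go back to Pinsker (1980) and, for densities, to Efroimovich and Pinsker (1982). The local formulation follows Golubev (1991). Belitser and Levit (1995) and Golubev and Levit (1996) used the van Trees inequality to study second-order terms, in Gaussian sequence models and for distribution functions respectively. Genest, Masiello and Tribouley (2009) and Autin, Le Pennec and Tribouley (2010) found convergence rates for copula densities. None of these papers involves additional marginal samples.

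The value of marginal information is well understood for parameters estimable at rate $n^{-1/2}$; see Bickel, Ritov and Wellner (1991) for linear functionals, and Erol, Sula and Zheng (2023) for finite tables. Chen (1997) showed that finitely many moment constraints reduce the variance of a kernel estimator by an amount of order $n^{-1}$. The reduction found here is of larger order. We know of no earlier minimax result which identifies it.

The main work lies in the lower bound. If $h$ is the optimal bandwidth, the effect of the extra data has relative size $h$, so every other approximation must have relative error $o(h)$. The usual Gaussian prior is too crude for this, because its Sobolev norm itself fluctuates by order $h$. We confine the prior to a thinner shell, and match its marginal components to the sizes of $\mathcal X$ and $\mathcal Y$.

## 2. METHODOLOGY

Fix an integer $\nu\ge2$ and a number $L>0$, and put
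$$k_1=\frac{2\nu^2}{\pi(\nu+1)(2\nu+1)},\qquad k_2=\frac{\nu^2}{4\pi(\nu+1)(\nu+2)},\qquad h=\Big(\frac{k_2}{\nu Ln}\Big)^{1/(2\nu+2)}. \tag{2.1}$$
We use Pinsker's filter, flattened slightly near the origin:
$$\lambda(\omega)=\min\{1,\,(1+h^{3/2}-|h\omega|^\nu)_+\},\qquad \omega=(\omega_1,\omega_2).$$

Set aside $m=\lceil n^{1/2}\rceil$ pairs, to be used for crude estimates of the conditional densities. With $\ell=1/\lceil\log n\rceil$, divide $[-1/\ell,1/\ell]^2$ into squares $I\times I'$ of side $\ell$. On $I\times I'$, let $\hat c$ equal $\ell^{-1}$ times the proportion, among reserved pairs with $X\in I$, of those with $Y\in I'$. Take $\hat c=0$ if there are no such pairs, and also outside the large square. Define $\hat d$ in the same way with the roles of $X$ and $Y$ exchanged. Put
$$e_\omega(x,y)=e^{i\omega_1x+i\omega_2y},\qquad A_\omega(x)=\int e_\omega\,\hat c\,dy,\qquad B_\omega(y)=\int e_\omega\,\hat d\,dx .$$

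Let $\mathrm{av}_{\mathcal Z}$ denote the average over the remaining $n'=n-m$ pairs, and $\mathrm{av}_{\mathcal X}$ and $\mathrm{av}_{\mathcal Y}$ the averages over the extra samples. With $a'=p/(n'+p)$ and $b'=q/(n'+q)$, our estimator is
$$\hat f(z)=\frac1{(2\pi)^2}\int\lambda(\omega)\,\hat\varphi(\omega)\,e^{-i\omega\cdot z}\,d\omega, \tag{2.2}$$
where
$$\hat\varphi(\omega)=\mathrm{av}_{\mathcal Z}\,e_\omega+a'(\mathrm{av}_{\mathcal X}-\mathrm{av}_{\mathcal Z})A_\omega+b'(\mathrm{av}_{\mathcal Y}-\mathrm{av}_{\mathcal Z})B_\omega .$$
The case $p=\infty$ means that the first marginal of $f$ is known. Then $a'=1$ and $\mathrm{av}_{\mathcal X}$ is an expectation. The case $q=\infty$ is analogous.

The two corrections have zero mean, so $\hat f$ has the bias of an ordinary kernel estimator. They are augmentation terms of the kind used for missing data by Robins, Rotnitzky and Zhao (1994).

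## 3. THEORETICAL PROPERTIES

*3.1. General issues.* To see how the value of the extra data depends on the distribution, we take the maximum risk near a density $f_0$. From here on $f_X$, $f_Y$, $f_{Y|X}$, $f_{X|Y}$ and $\gamma$ denote the marginal, conditional and copula densities of $f_0$, and $E_0$ denotes expectation under $f_0$. We assume that:

> $f_0$, $f_X$ and $f_Y$ are positive and infinitely differentiable; each partial derivative, of order at least 1, of their logarithms has all moments finite under $f_0$; $\iint\gamma^{2+\epsilon}<\infty$ for some $\epsilon>0$; and $E_0(|X|^t+|Y|^t)<\infty$ for $0<t<1$.  (3.1)

This holds for normal, Student and Cauchy marginals joined by a Gaussian or Farlie–Gumbel–Morgenstern copula with parameter in $(-1,1)$. It therefore covers every model simulated by Hall and Neumeyer. Of the sequences $p=p(n)$ and $q=q(n)$, with values in $\{0,1,\ldots,\infty\}$, we ask that:

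> either $p+q=O(n^C)$ for some $C>0$, or $\inf\gamma>0$.  (3.2)

For a function $g$ with Fourier transform $g^{\rm Ft}$, write
$$\|g\|_j^2=\int|\nabla^jg|^2=(2\pi)^{-2}\int|\omega|^{2j}|g^{\rm Ft}(\omega)|^2\,d\omega,$$
and let $\|g\|=\|g\|_0$. Take any sequence $\eta_n\to0$ with $\eta_n\ge n^{-1/(4\nu+4)}$. Let $\mathcal F_n$ be the set of densities $f$ for which $\|f-f_0\|_\nu^2\le L$ and $\int|f-f_0|\le\eta_n$, and define
$$R(n,p,q)=\inf_{\tilde f}\ \sup_{f\in\mathcal F_n}E\|\tilde f-f\|^2 .$$
The infimum is over all estimators, including those which use knowledge of $f_0$.

*3.2. Expansion of the minimax risk.* Put $a=p/(n+p)$, $b=q/(n+q)$,
$$\kappa_X=E_0f_{Y|X}(Y\mid X),\qquad \kappa_Y=E_0f_{X|Y}(X\mid Y),\qquad \Theta=a\kappa_X+b\kappa_Y .$$
These quantities are finite under (3.1). Pinsker's approximation to the risk is
$$R_0(n)=\min_{t>0}\Big(Lt^{2\nu}+\frac{k_2}{nt^2}\Big)=\frac{(\nu+1)k_2}{\nu\,nh^2}.$$
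The minimum occurs at $t=h$, and $R_0(n)$ is a constant multiple of $n^{-\nu/(\nu+1)}$.

**Theorem 1.** *Let $\nu\ge2$ be an integer, and let $L>0$ and $f_0$ be fixed. If* (3.1) *and* (3.2) *hold then*
$$R(n,p,q)=R_0(n)-\frac{k_1\Theta}{nh}+o\Big(\frac1{nh}\Big). \tag{3.3}$$
*The maximum risk over $\mathcal F_n$ of the estimator* (2.2) *has the same expansion.*

The first term in (3.3) confirms Hall and Neumeyer's remark in this setting: neither the rate nor the constant is affected by $p$ and $q$.

The second term can be expressed as a deficiency, in the sense of Hodges and Lehmann (1970). If $\Delta=O(nh)$ then
$$R_0(n+\Delta)=R_0(n)-k_2\Delta/(nh)^2+o\{(nh)^{-1}\}.$$
Hence $R(n+\Delta,0,0)$ and $R(n,p,q)$ agree to second order precisely when
$$\Delta=\frac{8(\nu+2)}{2\nu+1}\,\Theta\,nh+o(nh). \tag{3.4}$$
This is the number of pairs that the extra data are worth. The contributions of $\mathcal X$ and $\mathcal Y$ add, even when $X$ and $Y$ are dependent.

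The role of dependence is shown by the identity
$$\kappa_X=\int f_Y^2+\int\mathrm{var}_0\{f_{Y|X}(y\mid X)\}\,dy .$$
For given marginals, $\kappa_X$ and $\kappa_Y$ are smallest when, and only when, $X$ and $Y$ are independent. This does not conflict with the faster rates that Hall and Neumeyer obtain near independence. Those come from the simplicity of the copula, whereas $\mathcal F_n$ contains fully bivariate perturbations of every $f_0$.

*3.3. Strong dependence.* Since $\kappa_X$ grows as the conditional distribution of $Y$ contracts, one may ask whether the gain can reach first order. It can if $f_0$ varies with $n$.

**Theorem 2.** *Let $\nu\ge2$ be an integer and let $L>0$. Take $f_0$ to be the normal density with zero means, unit variances and correlation $(1-M^2h^2)^{1/2}$, where $M$ is fixed. There are constants $c,C>0$, depending only on $\nu$, such that for each $M\ge C$,*
$$\liminf_{n\to\infty}\frac{R(n,0,0)}{R_0(n)}\ge1-\frac{C}{M^2},\qquad \limsup_{n\to\infty}\frac{R(n,n,0)}{R_0(n)}\le1-\frac cM .$$

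For large $M$ the problem has the bivariate rate and nearly the usual constant, yet $n$ extra observations of one component remove a fixed fraction of the risk. Thus the absence of a first-order gain is not uniform in the strength of dependence. Unlike (2.2), the estimator used for Theorem 2 depends on $f_0$.

## 4. NUMERICAL PROPERTIES

The relative gain $\Delta/n$ decreases only as $n^{-1/(2\nu+2)}$. For a normal density with unit variances and correlation $\varrho$, we have $\kappa_X=\kappa_Y=\{4\pi(1-\varrho^2)\}^{-1/2}$. Take $\nu=2$ and $L=1/(2\pi)$, which is the value of $\|f_0\|_\nu^2$ when $\varrho=0$. Then $h=(12n)^{-1/6}$. For $p=q=n$, the leading term of (3.4) gives the following values of $\Delta/n$.

| | $\varrho=0$ | $\varrho=0.6$ | $\varrho=0.8$ |
|---|---|---|---|
| $n=10^3$ | 0.38 | 0.47 | 0.63 |
| $n=10^4$ | 0.26 | 0.32 | 0.43 |
| $n=10^6$ | 0.12 | 0.15 | 0.20 |

These are values of an asymptotic formula, not simulation results. They suggest that the second term can matter at sample sizes met in practice.

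## APPENDIX: Proofs of theorems

Throughout, $n$ is large and $C$ denotes a constant not depending on $n$. We write $H^j$ for the Sobolev space with squared norm $\|g\|^2+\|g\|_j^2$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for operator and Hilbert–Schmidt norms.

### A.1. Upper bound in Theorem 1

All bounds in this section are uniform in $f\in\mathcal F_n$. By (3.1), $f_0^{1/2}$ belongs to every $H^j$, and so does $f_0$. Hence $\|f\|$ is bounded over $\mathcal F_n$.

Condition on the reserved pairs. Then $\hat\varphi$ is unbiased for the characteristic function $\varphi$ of $f$. We have $1-\lambda\le|h\omega|^\nu$ everywhere, and $\lambda=1$ for $|\omega|\le h^{-1/4}$. Applying the first property to $f-f_0$ and the second to $f_0$, we find that the integrated squared bias is at most $Lh^{2\nu}+o\{(nh)^{-1}\}$.

Independence of the samples gives, with the subscript $\omega$ suppressed,
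$$\begin{aligned}n'\,\mathrm{var}\,\hat\varphi={}&\mathrm{var}\,e-a'\{2\,\mathrm{Re\,cov}(e,A)-\mathrm{var}\,A\}\\&-b'\{2\,\mathrm{Re\,cov}(e,B)-\mathrm{var}\,B\}+2a'b'\,\mathrm{Re\,cov}(A,B).\end{aligned}$$
Put $K(x,t)=\int e^{ity}\hat c(x,y)\,dy$ and
$$g_X(t)=2\,\mathrm{Re}\,E\{e^{itY}\overline{K(X,t)}\}-E|K(X,t)|^2,$$
and define $g_Y$ analogously. Since $2\,\mathrm{Re}(\varphi\,\overline{EA})-|EA|^2\le|\varphi|^2$,
$$n'\,\mathrm{var}\,\hat\varphi\le1-a'g_X(\omega_2)-b'g_Y(\omega_1)+(a'+b'-1)|\varphi|^2+2a'b'|\mathrm{cov}(A,B)|. \tag{A.1}$$

We integrate (A.1) against $(2\pi)^{-2}\lambda^2$. The first term gives $k_2h^{-2}+O(h^{-1/2})$, and the term in $|\varphi|^2$ gives $O(1)$. Because $|K(x,t)|\le\min\{1,2/(\ell|t|)\}$, and similarly for $\hat d$, the last term gives $O(\log^4n)$.

For the term in $g_X$, Parseval's identity shows that $\int g_X=2\pi\,\Gamma(\hat c)$, where
$$\Gamma(c)=2Ec(X,Y)-E\int c(X,y)^2\,dy .$$
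Also $|g_X|\le3$, and by the Cauchy–Schwarz inequality $\int_{|t|>T}|g_X|\le C\ell^{-2}T^{-1/2}$ for $T\ge1$. Moreover,
$$\Big|\int\{\lambda(\omega_1,t)^2-\lambda(\omega_1,0)^2\}\,d\omega_1\Big|\le C\min(|t|,h^{-1}).$$
Splitting the integral over $t$ at $T=h^{-1/4}$, we obtain
$$(2\pi)^{-2}\int\lambda(\omega)^2g_X(\omega_2)\,d\omega=k_1h^{-1}\Gamma(\hat c)+o(h^{-1}).$$

It remains to show that $E\Gamma(\hat c)\ge\kappa_X-o(1)$. Among step functions on our grid with values in $[0,1/\ell]$, the function $\hat c$ maximises the empirical version of $\Gamma$ computed from the reserved pairs. The largest difference between the two versions, over this set, has expectation $O(\ell^{-5}m^{-1/2})=o(1)$.

When $f=f_0$ we have $\Gamma(c)=\kappa_X-\iint f_X(c-f_{Y|X})^2$. This can be made arbitrarily close to $\kappa_X$ by a fixed, continuous, compactly supported $c\ge0$. Replacing that $c$ by its step approximation, and $f_0$ by $f\in\mathcal F_n$, changes $\Gamma$ by $o(1)$. The required inequality follows.

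The term in $g_Y$ is treated in the same way. Since $m/n=o(h)$, the maximum risk of $\hat f$ is at most the right-hand side of (3.3).

### A.2. Perturbations with prescribed marginals

We first record some consequences of (3.1). Put $s=f_0^{1/2}$ and $\rho=f_0/(f_Xf_Y)$. The function $s$ is bounded and Lipschitz, and $f_X$ and $f_Y$ are bounded. Since $E_0\rho^{1+\epsilon}<\infty$, both conditional densities have a finite moment of order $1+\epsilon$.

Choose $t$ with $\frac12<t<(1+\epsilon)/(2+\epsilon)$, and let $w=\{(1+|x|)(1+|y|)\}^t$. Hölder's inequality gives $E_0w<\infty$. A second application gives
$$\int f_0^{\,\theta}\le(E_0w)^\theta\Big(\int w^{-\theta/(1-\theta)}\Big)^{1-\theta}<\infty\qquad\text{for }(1+t)^{-1}<\theta<\tfrac23 .$$

Let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Put $\vartheta=h^{3/2}\log^3n$ and $s_n=s\,\chi(s/\vartheta)$. Then
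$$0\le1-\|s_n\|^2\le C\vartheta^{2(1-\theta)}=o(h). \tag{A.2}$$
Each point at which $s\ge\vartheta$ is the centre of a small disc with probability at least $\vartheta^4/C$. By the moment condition, the support of $s_n$ therefore lies in a disc of radius $n^C$.

Each derivative of $s_n$ converges pointwise to the corresponding derivative of $s$. It is also dominated by $s$ times a fixed polynomial in the absolute derivatives of $\log f_0$. In particular, $s_n\to s$ in $H^\nu$.

In $L^2(f_0)$, define the orthogonal projections
$$Pr=E_0(r\mid X)-E_0r,\qquad Qr=E_0(r\mid Y)-E_0r.$$
The operator $PQ$ is Hilbert–Schmidt because $\iint\gamma^2<\infty$. Its norm is less than 1. Otherwise, by compactness, a nonconstant function of $X$ would equal a function of $Y$ almost surely, which is impossible as $f_0>0$.

Define $\alpha,\beta\in[0,1]$ by $(1-\alpha)^2=1-a$ and $(1-\beta)^2=1-b$. Put
$$\Pi=I-E_0-\alpha P-\beta Q+\Pi_1,\qquad \Pi_1=\sum_{i=1}^N\{\beta(I-Q)(PQ)^i+\alpha(I-P)(QP)^i\}.$$
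This is a series of alternating projections, of the type used by Bickel, Ritov and Wellner (1991). We have $E_0\Pi=0$ and, by telescoping,
$$P\Pi=(1-\alpha)P-\beta(PQ)^{N+1},\qquad Q\Pi=(1-\beta)Q-\alpha(QP)^{N+1}. \tag{A.3}$$

If $p+q=O(n^C)$, choose $N=O(\log n)$ so that $(p+q)^{1/2}\|PQ\|_{\rm op}^N\le1$. Otherwise take $N=\infty$. In that case $\inf\gamma>0$, so $PQ$ and $QP$ contract the oscillation of a bounded function by the factor $1-\inf\gamma$. In both cases $\Pi$ has norm $O(1)$ on $L^2(f_0)$ and norm $O(\log n)$ on $L^\infty$. If $p=\infty$ then $P\Pi=0$, and if $q=\infty$ then $Q\Pi=0$.

Define an operator on $L^2(\mathbb R^2)$, with norm $O(1)$, by
$$U\phi=f_0\,\Pi(s_n\phi/f_0).$$
With $v=U\phi/f_0$, the Fisher information of the three samples at $f_0$, in the direction $U\phi$, is
$$nE_0v^2+pE_0(Pv)^2+qE_0(Qv)^2=n\langle\phi,J\phi\rangle,$$
say. A term with infinite sample size is omitted, since that marginal does not vary.

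Note that $2\alpha-\alpha^2=a$, that $(p/n)(1-\alpha)^2=a$ for finite $p$, and that $\phi\mapsto s_n\phi/f_0$ is a contraction into $L^2(f_0)$. Expanding the squares and using (A.3), we obtain
$$J\le I+J_1. \tag{A.4}$$
Here $J_1$ is a sum of a fixed number of terms $T\,PQ\,T'$ and $T\,QP\,T'$, in which $T$ and $T'$ have norms $O(1)$.

### A.3. Two traces

Put $\Lambda_0(t)=(1-|t|^\nu)_+$ and $\Lambda_\nu(t)=|t|^\nu\Lambda_0(t)$, so that $\Lambda_0=\Lambda_0^2+\Lambda_\nu$. Let $\bar h\sim h$ be a bandwidth to be chosen in section A.4. From now on we redefine
$$\lambda(\omega)=\Lambda_0(\bar h|\omega|)\,1(|\omega|\ge1),\qquad \tau=\lambda/(1-\lambda),$$
and regard these functions also as Fourier multipliers. For Gaussian white noise $\xi$ on the plane, put
$$f_\xi=f_0+n^{-1/2}U\tau^{1/2}\xi,\qquad S=\|f_\xi-f_0\|_\nu^2 .$$
Finally, for a function $\Lambda$ let
$$\Psi(\Lambda)=\frac1{(2\pi\bar h)^2}\int_{\mathbb R^2}\Lambda(|\omega|)\,d\omega-\frac{\Theta}{2\pi\bar h}\int_{\mathbb R}\Lambda(t)\,dt .$$

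**Lemma.** *We have*
$$\mathrm{tr}(U\lambda U^*)=\Psi(\Lambda_0)+o(h^{-1}),\qquad n\bar h^{2\nu}ES=\Psi(\Lambda_\nu)+o(h^{-1}).$$
*As a quadratic form in $\xi$, $S$ has operator norm $O(h^2)$.*

*Proof.* Let $\Omega=\{1\le|\omega|\le1/\bar h\}$. On this set $\tau|\bar h\omega|^{2\nu}=\Lambda_\nu(\bar h|\omega|)$. The two left-hand sides are therefore the cases $j=0$ and $j=\nu$ of
$$(2\pi)^{-2}\int_\Omega\Lambda_j(\bar h|\omega|)\,|\omega|^{-2j}\,\|Ue_\omega\|_j^2\,d\omega. \tag{A.5}$$
Here $Ue_\omega$ is well defined because $s_n$ has compact support. By the definition of $\Pi$,
$$Ue_\omega=s_ne_\omega-\alpha e^{i\omega_1x}D_{\omega_2}-\beta e^{i\omega_2y}D'_{\omega_1}+Ve_\omega, \tag{A.6}$$
where
$$D_t(x,y)=f_{Y|X}(y\mid x)\int s_n(x,y')e^{ity'}dy',$$
$D'_t$ is defined symmetrically, and
$$V\phi=(\alpha+\beta-1)f_0\int s_n\phi+f_0\,\Pi_1(s_n\phi/f_0).$$

We need two bounds. In both, $Y'$ is a conditionally independent copy of $Y$ given $X$, and $\mathcal P$ is a fixed polynomial in the absolute values of the logarithmic derivatives in (3.1), evaluated at $(X,Y)$ and $(X,Y')$.

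First, the squared derivatives of $f_{Y|X}(y\mid x)s_n(x,y')$, up to order $\nu$, are dominated by a function with integral $E_0\{f_{Y|X}(Y\mid X)\mathcal P\}<\infty$. By dominated convergence and Plancherel's theorem in $y'$, the function $t\mapsto D_t$ converges in $L^2(\mathbb R;H^\nu)$ as $n\to\infty$, and
$$\int\|D_t\|^2\,dt\to2\pi\kappa_X. \tag{A.7}$$

Secondly, $f_0\,PQr$ is the integral of $Qr(y')$ against the kernel $f_0(x,y)\rho(x,y')$, with respect to $f_Y(y')\,dy'$. As a map into $H^\nu$, this has squared Hilbert–Schmidt norm at most $\sup f_0\cdot E_0\{\rho(X,Y')\mathcal P\}<\infty$. The same holds for $QP$. Since $\Pi_1=PQ\,T+QP\,T'$ with $T$ and $T'$ of norm $O(1)$,
$$\int\|Ve_\omega\|_{H^\nu}^2\,d\omega=O(1).$$

Now apply $|\omega|^{-j}\nabla^j$ to the first two terms of (A.6). By Leibniz's rule the results are, apart from the factor $-\alpha$,
$$\{i\omega/|\omega|\}^{\otimes j}s_ne_\omega+O(|\omega|^{-1}),\qquad \{i(\omega_1,0)/|\omega|\}^{\otimes j}e^{i\omega_1x}D_{\omega_2}+O\big(|\omega|^{-1}\|D_{\omega_2}\|_{H^\nu}\big), \tag{A.8}$$
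the remainders being measured in $L^2$. The third term is analogous. We expand the square in (A.5) and treat three groups of terms.

(i) *The square of the first term.* Since $s_n$ is real, $|s_n^{\rm Ft}|^2$ is even. The terms odd in $\omega'$ therefore vanish when $|\omega+\omega'|^{2j}$ is integrated against it. Thus
$$|\omega|^{-2j}\|s_ne_\omega\|_j^2=\|s_n\|^2+O(|\omega|^{-2}).$$
By (A.2), the contribution to (A.5) is the first part of $\Psi(\Lambda_j)$, plus $o(h^{-1})$.

(ii) *The square of the second term, and its product with the first.* Put $g(t)=\langle s_ne^{ity},D_t\rangle$. Integration by parts gives
$$|g(t)|\le C(1+|t|)^{-1}\|s_n\|_{H^1}\|D_t\|_{H^1}.$$
The same bound applies to differences, so $g$ converges in $L^1(\mathbb R)$ as $n\to\infty$. By Parseval's identity,
$$\int g=2\pi\iint s_n^2f_{Y|X}\to2\pi\kappa_X.$$
The remainders in (A.8) contribute $O\{(h^{-1}\log n)^{1/2}\}$, by the Cauchy–Schwarz inequality. The leading parts contribute
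$$(2\pi)^{-2}\int_\Omega\Lambda_j(\bar h|\omega|)\,(\omega_1/|\omega|)^{2j}\,\{\alpha^2\|D_{\omega_2}\|^2-2\alpha\,\mathrm{Re}\,g(\omega_2)\}\,d\omega .$$
For fixed $\omega_2$, the integral of the first two factors over $\omega_1$, multiplied by $\bar h$, is bounded by 2 and converges to $\int_{\mathbb R}\Lambda_j$. By (A.7) and the identity $2\alpha-\alpha^2=a$, the display equals
$$-a\kappa_X(2\pi\bar h)^{-1}\int_{\mathbb R}\Lambda_j+o(h^{-1}).$$
The third term of (A.6) gives the same expression with $b\kappa_Y$ in place of $a\kappa_X$.

(iii) *The remaining terms.* The product of the second and third terms contributes at most
$$C\int_{|t|\le1/\bar h}\|D_t\|_{H^\nu}\,dt\int_{|t|\le1/\bar h}\|D'_t\|_{H^\nu}\,dt .$$
Each integral is $o(h^{-1/2})$, because its integrand converges in $L^2(\mathbb R)$. The square of the fourth term contributes $O(1)$, and its products with the second and third contribute $O(h^{-1/2})$. Its product with the first has integrand at most $C|\omega|^{-1}\|Ve_\omega\|_{H^\nu}$; for $j=0$ this follows by integration by parts. That product therefore contributes $O(\log^{1/2}n)$.

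This proves the two expansions. For the last assertion, use (A.6) and (A.8) to decompose the operator $\bar h^\nu\nabla^\nu U\tau^{1/2}$. Its leading parts are bounded Fourier multipliers followed by $\phi\mapsto s_n\phi$, by $\phi\mapsto f_{Y|X}\int s_n\phi\,dy$, or by the analogue of the latter for $Y$. Each of these three maps has norm at most $\sup s$. What remains has bounded Hilbert–Schmidt norm, since
$$\int_\Omega\Lambda_\nu(\bar h|\omega|)\,|\omega|^{-2}\big(1+\|D_{\omega_2}\|_{H^\nu}^2+\|D'_{\omega_1}\|_{H^\nu}^2+\|Ve_\omega\|_{H^\nu}^2\big)\,d\omega=O(1).$$
Hence $S$ has operator norm $O(n^{-1}h^{-2\nu})=O(h^2)$. ∎

### A.4. Lower bound in Theorem 1

Fix $\delta>0$. Direct integration gives
$$\Psi(\Lambda_\nu)=\frac{k_2}{\nu\bar h^2}+O(h^{-1}),\qquad \Psi(\Lambda_0^2)=\frac{k_2}{\bar h^2}-\frac{k_1\Theta}{\bar h}.$$
By (2.1) and continuity, we can choose $\bar h=h\{1+O(h)\}$ so that
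$$\Psi(\Lambda_\nu)=n\bar h^{2\nu}(L-2\delta h). \tag{A.9}$$
The lemma then gives $ES=L-2\delta h+o(h)$.

The field $W=n^{-1/2}\tau^{1/2}\xi$ is stationary and Gaussian, with spectrum in $\Omega$. Its variance is at most $Ch^{\nu+2}\log n\le Ch^4\log n$. By Dudley's entropy bound, the expected supremum of $|W|$ over the support of $s_n$ is $O(h^2\log n)$. Therefore $u=f_\xi/f_0-1=\Pi(s_nW/f_0)$ satisfies
$$E\sup|u|\le C\vartheta^{-1}h^2\log^2n=o(\eta),\qquad\text{where }\eta=(h/\log n)^{1/2}. \tag{A.10}$$

In the rest of the argument $\xi$ should be read as the projection of white noise on a large finite-dimensional subspace, with directions of differentiation projected likewise. For fixed $n$, the multiplier $\tau$ is bounded and $U\tau^{1/2}$ is Hilbert–Schmidt into $H^\nu$. Hence all traces below are approximated as closely as we please, while operator norms and the expectation in (A.10) cannot increase. We suppress the projection in the notation.

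*The prior.* Let $\psi$ be an even Lipschitz function with values in $[0,1]$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. Put
$$\zeta(\xi)=\psi\{(S-ES)/(\delta h)\}\ \psi(\sup|u|/\eta).$$
We give $\xi$ the prior whose density, relative to the standard normal law, is $\zeta^2/E\zeta^2$. This prior is symmetric, and on its support $f_\xi$ is a density in $\mathcal F_n$. Expectations and covariances in which $\zeta$ appears refer to the standard normal law.

Gaussian integration by parts shows that the information matrix of the prior is
$$I+\big[4E(\nabla\zeta\,\nabla\zeta^{T})-E\{(\xi\xi^{T}-I)\zeta^2\}\big]\big/E\zeta^2 .$$
At $f_\xi$, the three terms in the Fisher information of the data acquire factors $(1+u)^{-1}$, $(1+Pu)^{-1}$ and $(1+Qu)^{-1}$ inside their expectations. On averaging over $\pm\xi$, each factor is at most $(1-\eta^2)^{-1}$.

We use the van Trees inequality (Gill and Levit, 1995) in the following form. For a linear parameter $\theta(\xi)$ and any direction $v$, the Bayes mean squared error is at least
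$$2\,\partial_v\theta-\mathcal I_{\rm prior}(v)-\mathcal I_{\rm data}(v).$$
Here the last two terms are the information of the prior, and the prior mean of the information of the data, in direction $v$.

Put $G=U\{\lambda(1-\lambda)\}^{1/2}$. Apply the inequality with $\theta=\langle f_\xi,\phi\rangle$ and $v=n^{-1/2}G^*\phi$, for which $\partial_vf_\xi=n^{-1}U\lambda U^*\phi$. Summing over $\phi$ in an orthonormal basis of $L^2(\mathbb R^2)$ gives
$$\begin{aligned}nR(n,p,q)\ge{}&2\,\mathrm{tr}(U\lambda U^*)-\mathrm{tr}(GG^*)-\frac{\mathrm{tr}(U\lambda J\lambda U^*)}{1-\eta^2}\\&-\frac{4\|G\|_{\rm op}^2E|\nabla\zeta|^2-\mathrm{cov}(\|G\xi\|^2,\zeta^2)}{E\zeta^2}.\end{aligned} \tag{A.11}$$

*The term involving $J$.* Given $\delta'>0$, write the fixed operator $PQ$ as an operator of finite rank plus one of Hilbert–Schmidt norm at most $\delta'$. We have $\|U\lambda\|_{\rm op}=O(1)$ and, by the lemma, $\|U\lambda\|_{\rm HS}=O(h^{-1})$. Hence
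$$|\mathrm{tr}(U\lambda J_1\lambda U^*)|\le C(\delta')+C\delta'h^{-1}.$$
As $\delta'$ is arbitrary and $\eta^2=o(h)$, (A.4) gives
$$(1-\eta^2)^{-1}\mathrm{tr}(U\lambda J\lambda U^*)\le\mathrm{tr}(U\lambda^2U^*)+o(h^{-1}).$$

*The term involving $\zeta$.* On the support of $\zeta$ we have $S\le L$, so the lemma gives $|\nabla S|\le Ch$ there. The seminorm $\sup|u|$ has Lipschitz constant at most $(\pi/2)^{1/2}E\sup|u|=o(\eta)$. Thus $|\nabla\zeta|=O(1)$ for fixed $\delta$.

Consider the centred quadratic forms
$$T_1=(S-ES)/h,\qquad T_2=h\big(\|G\xi\|^2-E\|G\xi\|^2\big).$$
Their matrices have operator norms $O(h)$ and traces $O(h^{-1})$. Being nonnegative definite, they have bounded Hilbert–Schmidt norms. Every linear combination of $T_1$ and $T_2$ is therefore a weighted sum of independent centred $\chi_1^2$ variables, with bounded variance and uniformly small weights.

By Lyapunov's theorem and the Cramér–Wold device, each subsequence has a further subsequence along which $(T_1,T_2)$ converges to a centred, possibly degenerate, normal vector $(N_1,N_2)$. The second factor of $\zeta$ tends to 1 in probability, by (A.10). Along the subsequence, uniform integrability gives
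$$E\zeta^2\to E\psi(N_1/\delta)^2>0,\qquad E(T_2\zeta^2)\to E\{N_2\,\psi(N_1/\delta)^2\}=0 .$$
The last equality holds because $\psi$ is even; this is the reason for confining $S$ on both sides of its mean. It follows that the last term of (A.11) is $o(h^{-1})$.

*Conclusion.* Since $GG^*=U(\lambda-\lambda^2)U^*$, inequality (A.11) now reads
$$nR(n,p,q)\ge\mathrm{tr}(U\lambda U^*)-o(h^{-1}).$$
By the lemma, the identity $\Lambda_0=\Lambda_0^2+\Lambda_\nu$ and (A.9),
$$R(n,p,q)\ge L\bar h^{2\nu}+\frac{k_2}{n\bar h^2}-\frac{k_1\Theta+C\delta+o(1)}{nh},$$
where $C$ does not depend on $\delta$. The first two terms add to at least $R_0(n)$. Letting $\delta\to0$ completes the proof of Theorem 1.

### A.5. Proof of Theorem 2

Put $\sigma=Mh$, the conditional standard deviation. In this section $c$ and $C$ depend only on $\nu$, whereas $O$ and $o$ terms may depend on $M$ and $L$.

For the upper bound, reserve no pairs, take $\hat c=f_{Y|X}$, and use the estimator with Fourier transform
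$$f_0^{\rm Ft}+\Lambda_0(h|\omega|)(\hat\varphi-f_0^{\rm Ft}).$$
Its integrated squared bias is at most $Lh^{2\nu}$. In (A.1) we have $a'=\frac12$, $b'=0$ and $g_X(t)\ge e^{-\sigma^2t^2}-2\eta_n$. The maximum risk is therefore at most
$$R_0(n)\{1+o(1)\}-\frac1{2(2\pi)^2nh^2}\int\Lambda_0(|\omega|)^2e^{-M^2\omega_2^2}\,d\omega .$$
The integral is at least $c/M$, which gives the second inequality.

For the lower bound we use (A.11) with $p=q=0$. Then $U\phi=s_n\phi-f_0\int s_n\phi$ and $J\le I$. Define $s_n$ as before, but take
$$\lambda=\Lambda_0(\bar h|\omega|)\,1(|\omega|\ge1/\sigma),\qquad h\le\bar h\le2h,$$
so that $\tau\le M^\nu$.

Standardising the normal density shows that $\|s_n\|\to1$ and that the support of $s_n$ lies in a disc of radius $\log n$. It also shows that, for $j\le\nu$,
$$\|s_n\|_j\le C\sigma^{-j},\qquad \sup|\nabla^js_n|+\|f_0\|_j\le C\sigma^{-j-1/2}.$$
Consequently (A.10) remains valid, $\|U\|_{\rm op}^2=O(h^{-1})$, and the quadratic form $S$ has operator norm $O(h)$.

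The rank-one part of $U$, taken alone, contributes $O(h^{-1})$ to each case of (A.5). By the triangle inequality, removing it changes (A.5) by $o(h^{-2})$. As in step (i) of the lemma,
$$\|s_ne_\omega\|_\nu^2\le|\omega|^{2\nu}\{1+C(\sigma|\omega|)^{-2}\}\qquad\text{for }|\omega|\ge1/\sigma .$$
It follows that
$$ES\le L\Big(\frac h{\bar h}\Big)^{2\nu+2}\Big\{1+\frac C{M^2}+o(1)\Big\},\qquad \mathrm{tr}(U\lambda U^*)\ge nR_0(n)\Big(\frac h{\bar h}\Big)^2\Big\{1-\frac C{M^2}-o(1)\Big\}.$$

Choose $\bar h=h(1+C'M^{-2})$, with $C'$ depending only on $\nu$, so that $ES\le L(1-M^{-2})$ for large $n$. In the definition of $\zeta$, replace $\delta h$ by $LM^{-2}$. Since $\mathrm{var}\,S=O(h)$, we have $E\zeta^2\to1$, and again $|\nabla\zeta|=O(1)$. Furthermore,
$$|\mathrm{cov}(\|G\xi\|^2,\zeta^2)|\le2^{1/2}\|G\|_{\rm op}\|G\|_{\rm HS}=O(h^{-3/2}).$$
The last term of (A.11) is thus $o(h^{-2})$, and so
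$$nR(n,0,0)\ge\mathrm{tr}(U\lambda U^*)-o(h^{-2}).$$
This gives the first inequality of Theorem 2.
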